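\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\tA}{\widetilde{A}}

\title{Memory Limits of Passwise Posterior Fusion for Partial Nanopore Rereads With Persistent State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Posterior approximations that are accurate one read at a time can fail when multiplied. We determine the order needed by the reread receiver that projects each pass posterior onto an order-\(b\) Markov chain and fuses the projections. The molecule has \(L\) independent, identically distributed sites. Each covered site emits an informative, possibly empty word from a bounded, full-support law with state-independent length, and endpoint errors are bounded. For one pass with information rate \(I\), the projection loss falls from all of the pass's information to \(o(L)\) at \(b^*=(\log L)/(2I)\). With exact endpoints, it is exponentially small in \(b\) beyond a constant multiple of \(\log L\). In contrast, for any fixed number \(K\ge2\) of passes with overlaps linear in \(L\), the fused law is asymptotically singular to the true posterior at every order \(b\le\delta L\), for a constant \(\delta>0\). With long passes and exact endpoints, a second pass thus raises the required order from \(\Theta(\log L)\) to \(\Theta(L)\). For \(b^*\le b\le\delta L\) and such overlaps, the failure is uniform in \(K\): with high probability, the sequences within edit distance \(\delta L\) of the truth receive total mass at most \(e^{-\delta KL}\). Under identifiability conditions, the sitewise error at these orders stays a constant above the Bayes floor as \(K\to\infty\).
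\end{abstract}

\begin{IEEEkeywords}
Nanopore sequencing, repeated observations, synchronization channels, Markov projection, posterior fusion.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{R}{ereading} a molecule is useful only if the receiver can combine the reads. Under insertions and deletions, the joint trellis carries one alignment pointer per read and grows exponentially with their number \cite{Maarouf,TrellisBMA}. A common alternative decodes each read separately and multiplies the symbolwise posteriors \cite{Lenz,Maarouf}, at the price of discarding dependence between sites.

Ni, Dong, and Akan \cite{Ni} restore part of this dependence in a model of partial protein rereads motivated by \cite{Motone}. They project each exact pass posterior onto an order-\(b\) chain and fuse the chains at cost \(O(KL|\cU|^{b+1})\), where \(\cU\) is the state alphabet. They express the Kullback--Leibler (KL) projection residual through conditional mutual informations and bound the fused total variation (TV) by a worst-case oscillation. In their experiments, order 4 suffices for \(L\le6\), whereas orders 4 and 5 miss the agreement criteria at \(L=24\). How this finite-memory boundary scales with \(L\) is left open. Since a window of logarithmic length can be located within a read, one might expect logarithmic order to suffice.

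We show that this expectation is right for one pass and wrong for two. Theorem~\ref{thm:single} gives a sharp logarithmic threshold for the single-pass residual. Theorem~\ref{thm:fusion} shows that fusing two or more passes with linear overlaps needs order linear in \(L\), even though, with exact endpoints, each factor is by then exponentially accurate. The receiver therefore needs \(e^{\Theta(L)}\) states, as does enumeration. Corollary~\ref{cor:floor} gives conditions under which unlimited rereading does not remove the error.

Sensitivity of posterior products to tail errors is known in divide-and-conquer inference \cite{Bardenet,deSouza}. Here we identify the responsible tail event and the order at which it matters. Several of our tools have precedents. Information stability under synchronization errors goes back to Dobrushin \cite{Dobrushin}. Block-sum correlation tests were used for alignment in \cite{HPPZ}, and by Jeong and Pernice \cite{JeongPernice} to prove that uniform inputs have positive rate on every nontrivial deletion channel. We also use soft covering \cite{Cuff} and the \(E_\gamma\) divergence \cite{LiuCuffVerdu}. Logarithmic thresholds for locating reads arise in overlap detection \cite{Luria}. The new ingredient is a compression-and-repetition argument showing that fusion counts the same evidence more than once.

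\section{Channel Model}
\subsection{Persistent-state partial rereads}
All alphabets are finite and logarithms are natural. The pairs \((X_i,U_i)\), \(1\le i\le L\), of canonical symbol and persistent state are independent and identically distributed (i.i.d.). The state law \(p_U\) is positive, \(\mu\) denotes its product law at any length, and \(\kappa(x\mid u)=p(X_i=x\mid U_i=u)\). We abbreviate \(U=U_{1:L}\).

Pass \(r\) covers a nonempty interval \(C_r\). Each covered site independently emits a word \(Z_i\sim w(\cdot\mid U_i)\). The receiver sees \(D_r=(e_r,y_r)\), where \(e_r\) is a noisy endpoint pair and \(y_r\) is the concatenation of the words. Given \((X_{1:L},U)\), passes are i.i.d.\ with a law depending only on \(U\). The receiver knows the model. We assume the following throughout.
\begin{itemize}
\item[(A1)] The law \(w(\cdot\mid u)\) is supported on the words of length at most \(d\), with \(d\ge1\). Each such word, including the empty word \(\varnothing\), has probability at least \(\rho>0\). The law of \(|Z_i|\) does not depend on \(u\).
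\item[(A2)] For some output symbol \(y_0\), the expected number of occurrences of \(y_0\) in \(Z_i\) given \(U_i=u\) is not constant in \(u\).
\item[(A3)] The pair \((C_r,e_r)\) is independent of \(U\), and each observed endpoint is within \(\omega\) of the true one. Its law is otherwise arbitrary and may depend on \(L\).
\end{itemize}
The parameters \(p_U,w,\omega\) are fixed as \(L\) grows. The channel of \cite{Ni} satisfies these assumptions with \(d=3\) and \(\omega=2\), because its event probabilities are positive and its emission rows are positive and distinct.

Let \(Y\) be the concatenated output of \(n\) covered sites. The information rate is
\begin{equation}
I=\lim_{n\to\infty}\frac1n I(U_{1:n};Y),\qquad b^*=\frac{\log L}{2I}.
\end{equation}
Lemma~\ref{lem:rates} shows that the limit exists and is positive.

\subsection{Projection and fusion}
Write \(P_r(u)=p(U=u\mid D_r)\). Following \cite{Ni}, define
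\begin{equation}
Q_{r,b}(u)=\prod_{i=1}^{L}P_r(u_i\mid u_{i-b:i-1}),
\end{equation}
with contexts truncated at site 1. The exact posterior given all passes is \(P_F\propto\mu^{1-K}\prod_rP_r\). The order-\(b\) receiver uses
\begin{equation}
Q_{F,b}(u)=\frac{\mu(u)}{\Xi_b}\prod_{r=1}^{K}\frac{Q_{r,b}(u)}{\mu(u)},
\label{eq:fusion}
\end{equation}
where \(\Xi_b\) is the normalizer. Canonical posteriors follow by applying \(\kappa\) at each site. Order \(0\) is symbolwise separate decoding, and order \(L-1\) is exact.

Passes interact only where they overlap. For \(h>0\), let
\begin{equation}
\cO_h=\Big\{\sum_{r=1}^{\lfloor K/2\rfloor}|C_{2r-1}\cap C_{2r}|\ge hKL\Big\}.
\end{equation}
If \(K\ge2\) and every pass covers at least \(2L/3\) sites, then \(\cO_{1/9}\) always holds. More generally, suppose \(\EE|C_1|\ge\bar hL\). Then \(\EE|C_1\cap C_2|=\sum_i\Pr\{i\in C_1\}^2\ge\bar h^2L\). Hence \(\cO_{\bar h^2/6}\) has probability at least \(\bar h^2/2\), and its probability tends to one as \(K\to\infty\).

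\section{Memory Analysis and Receiver Limits}
\subsection{Single-pass memory}
Let \(\mathcal E_b=\EE\,\KL(P_1\Vert Q_{1,b})\) be the mean projection residual.

\begin{theorem}[Single-pass threshold]
\label{thm:single}
Assume (A1)--(A3), fix \(\theta\in(0,1)\), and let \(L\to\infty\).
\begin{enumerate}
\item[(i)] If \(b\le(1-\theta)b^*\), then \(\mathcal E_b=I\,\EE|C_1|+o(L)\).
\item[(ii)] If \(b\ge(1+\theta)b^*\), then \(\mathcal E_b=o(L)\).
\item[(iii)] There are constants \(\Gamma_0,\gamma_0>0\) such that \(b\ge\Gamma_0\log L\) implies \(\mathcal E_b=O(1)\). If also \(\omega=0\), then \(\mathcal E_b\le e^{-\gamma_0b}\) for large \(L\).
\end{enumerate}
\end{theorem}

The quantity \(I\,\EE|C_1|\) is, to first order, all the information in the pass. The threshold has a simple reading. Synchronization drift leaves about \(\sqrt L\) possible output positions for a window, and \(b\) sites supply about \(Ib\) nats with which to choose among them.

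\subsection{Multipass fusion}
Let \(\cB_\delta(u)\) be the set of length-\(L\) sequences within edit distance \(\delta L\) of \(u\).

\begin{theorem}[Fusion requires linear order]
\label{thm:fusion}
Assume (A1)--(A3) and fix \(h>0\). There are \(\delta,\theta>0\), depending only on \(p_U,w,\omega,h\), with the following property. In each case below, the probability that \(\cO_h\) holds and the displayed inequality fails tends to zero as \(L\to\infty\), uniformly in \(b\), \(K\), and the law of \((C_1,e_1)\).
\begin{enumerate}
\item[(i)] If \((1-\theta)b^*\le b\le\delta L\) and \(K\ge2\), then
\begin{equation}
Q_{F,b}(\cB_\delta(U))\le e^{-\delta KL}P_F(U).
\label{eq:main}
\end{equation}
\item[(ii)] If \(0\le b\le(1-\theta)b^*\) and \(2\le K\le L^\delta\), then
\begin{equation}
Q_{F,b}(U)\le e^{-\delta L}P_F(U).
\label{eq:short}
\end{equation}
\end{enumerate}
\end{theorem}

The two cases together cover every order up to \(\delta L\), including those near \(b^*\). In case (ii), the chains are too short to locate themselves in the reads. In case (i), the receiver confidently excludes a whole neighborhood of the truth, and the exponent grows in proportion to the number of rereads.

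\begin{corollary}[Finite-memory boundary]
\label{cor:boundary}
Suppose every pass covers at least \(2L/3\) sites, and fix \(K\ge2\). For some \(\delta>0\),
\begin{equation}
\min_{0\le b\le\delta L}\EE\,\TV(P_F,Q_{F,b})\longrightarrow1.
\label{eq:tv}
\end{equation}
The least order with mean TV at most \(1/2\) is therefore \(\Theta(L)\). For \(K=1\) and \(\omega=0\), it is \(\Theta(\log L)\). If only \(\EE|C_1|\ge\bar hL\) is assumed, the lower limit in \eqref{eq:tv} is at least \(\bar h^2/2\).
\end{corollary}

Exact inference reaches the ambiguity floor
\begin{equation}
\mathcal R_\infty=1-\sum_up_U(u)\max_x\kappa(x\mid u)
\end{equation}
as \(K\to\infty\) whenever distinct state sequences have distinct pass laws \cite[Prop.~1]{Ni}. Let \(\mathcal R_{K,b}\) be the mean sitewise error of the maximum a posteriori canonical decisions computed from \(Q_{F,b}\).

\begin{corollary}[Excess error floor]
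\label{cor:floor}
Suppose \(\EE|C_1|\ge\bar hL\) for a fixed \(\bar h>0\), and full coverage has positive probability. Suppose the rows \(w(\cdot\mid u)\) are distinct on words of length \(d\), and the action \(a(u)=\arg\max_x\kappa(x\mid u)\) is unique and one-to-one. Then there is \(\delta>0\) such that, for all large \(L\) and all \(b^*\le b\le\delta L\),
\begin{equation}
\liminf_{K\to\infty}\mathcal R_{K,b}\ge\mathcal R_\infty+\delta,
\end{equation}
whereas the exact receiver's error tends to \(\mathcal R_\infty\).
\end{corollary}

The row and action conditions hold for the parameter settings evaluated in \cite{Ni}. Table~\ref{tab:regimes} collects the regimes.

\begin{table*}[!t]
\caption{Order regimes under (A1)--(A3). Fused bounds hold on \(\cO_h\) outside an event of vanishing probability.}
\label{tab:regimes}
\centering
\footnotesize
\begin{tabular}{lll}
\toprule
Order & Single-pass residual & Fused receiver \\
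\midrule
\(b\le(1-\theta)b^*\) & \(I\,\EE|C_1|+o(L)\) & \(Q_{F,b}(U)\le e^{-\delta L}P_F(U)\) for \(2\le K\le L^\delta\) \\
\((1-\theta)b^*\le b\le\Gamma_0\log L\) & Drops to \(o(L)\) at \(b^*\) & \(Q_{F,b}(\cB_\delta(U))\le e^{-\delta KL}P_F(U)\) for all \(K\ge2\) \\
\(\Gamma_0\log L\le b\le\delta L\) & \(O(1)\), and at most \(e^{-\gamma_0b}\) if \(\omega=0\) & \(Q_{F,b}(\cB_\delta(U))\le e^{-\delta KL}P_F(U)\) for all \(K\ge2\) \\
\(b=L-1\) & Zero & Exact \\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Failure mechanism and prior correction}
The idea behind \eqref{eq:main} is as follows. Removing one symbol from a long run barely changes the output law. Doing so in \(s\) runs frees \(s\) sites at a likelihood cost much smaller than \(s\) per pass. A candidate sequence can spend those sites on a second copy of the stretch it has just traversed.

The exact likelihood does not reward the copy, because each output symbol is explained only once. An order-\(b\) chain instead realigns within \(b\) sites, at cost \(O(b)\), and credits the same output again. For one pass, this credit only offsets the prior cost of the copy. For overlapping passes, it exceeds that cost by the information the passes share, which is linear in \(s\). Taking \(s\) to be a large multiple of \(b\) and repeating the construction along the molecule inflates \(\Xi_b\) by a factor \(e^{\Omega(KL)}\). Sequences near the truth cannot share in this gain.

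The projections still contain the information that \eqref{eq:fusion} misuses. Let \(\overline Q_b=\EE\,Q_{1,b}\) be the mean projected posterior. Exact posteriors average to \(\mu\), but their projections need not.

\begin{proposition}[Matched prior correction]
\label{prop:repair}
The law \(\widehat Q_{F,b}\propto\mu\prod_r(Q_{r,b}/\overline Q_b)\) satisfies
\begin{equation}
\EE\,\KL(P_F\Vert\widehat Q_{F,b})\le K\mathcal E_b .
\end{equation}
\end{proposition}

With exact endpoints, order \(O(\log(KL))\) therefore suffices for this corrected rule. We do not claim that \(\overline Q_b\) can be evaluated efficiently.

\section{Discussion and Limitations}
The single-pass residual is not a valid criterion for choosing the fusion order. With exact endpoints and linear overlaps, it can be exponentially small in \(L\) while the fusion of two passes is singular to the posterior. Some control of rare sequences, such as the worst-case oscillation in \cite{Ni}, is needed.

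The results are asymptotic and their constants are not optimized, so they do not predict the numerical errors at \(L=24\). At fixed \(K\), they concern the sequence posterior. The sitewise conclusion is the limit in Corollary~\ref{cor:floor}. Theorem~\ref{thm:fusion} does not treat orders below \((1-\theta)b^*\) with more than \(L^\delta\) passes. Coded inputs, context-dependent emissions, and receivers that exchange beliefs between reads \cite{TrellisBMA,Nouri} are also outside its scope. The lower bound applies to rule \eqref{eq:fusion}, and it is not a hardness result for inference in general.

\section{Conclusion}
Under (A1)--(A3), one pass posterior has a sharp memory threshold at \((\log L)/(2I)\). Prior-corrected fusion of a fixed number of passes with linear overlaps needs order \(\Theta(L)\). Between these scales, the fused receiver favors sequences that explain parts of the reads twice, and further rereads strengthen that preference.

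\appendices
\section{Auxiliary Results}
\subsection{Conventions}
The symbols \(\Gamma\) and \(\gamma\) denote large and small positive constants that depend only on \(p_U,w,\omega\) and may change between lines. ``With high probability'' (w.h.p.) means with probability tending to one, uniformly over the orders, pass counts, intervals, and positions under discussion.

Put \(\lambda=\log(1/\rho)\), \(p_0=w(\varnothing\mid u)\), and \(\bar\ell=\EE|Z_i|\in(0,d)\). Let \(W_u\) be the output law of a word \(u\), and let \(\overline W_n=\sum_{u\in\cU^n}\mu(u)W_u\). For one pass, \(\PP_c\) and \(\EE_c\) condition on the interval \(c\) and on the endpoint pair \(e\). At most \((2\omega+1)^2\) intervals are \emph{compatible} with \(e\).

The pointer \(J_i\) counts the symbols emitted by sites \(1,\ldots,i\). By (A1), the path \(J\) is independent of \(U\), and conditioning on it leaves the sites independent. We use four elementary facts.

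(F1) Changing one symbol of \(u\) changes \(W_u(y)\) by a factor in \([\rho,1/\rho]\). Hence any conditional law of \(U_i\), given one pass and other sites, has ratio to \(p_U\) in this range. Conditioning on \(n\) further sites changes the posterior probability of any path by a factor of at most \(\rho^{-2n}\). Also, \(W_v(y)\ge\rho^{|v|}\) whenever \(|y|\le d|v|\).

(F2) Define \(\Delta_x(P,Q)=\max_S[P(S)-e^xQ(S)]\), so \(\Delta_0=\TV\). Then
\[
\Delta_x\le P\{P>e^xQ\},\qquad P\{P>e^{x+1}Q\}\le2\Delta_x .
\]
Processing cannot increase \(\Delta_x\). Since \(\min(P,e^xQ)\) has mass \(1-\Delta_x\), we also have
\[
\Delta_{x+x'}(P\otimes P',Q\otimes Q')\le\Delta_x(P,Q)+\Delta_{x'}(P',Q').
\]

(F3) The output of \(n\) random sites is a concatenation of \(\mathrm{Bin}(n,1-p_0)\) i.i.d.\ nonempty words. The same holds for a run of \(n\) equal symbols. In either case, adding \(k\) sites changes the output law by at most \(\Gamma k/\sqrt n\) in TV. Moreover, for fixed \(N\),
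\begin{equation}
\Delta_{2s/(p_0N)}(\overline W_{Ns},\overline W_{(N+1)s})\to0
\quad(s\to\infty).
\label{eq:stretch}
\end{equation}
Indeed, with \(n=Ns\), the ratio of the two binomial masses at \(j\) is \(\prod_{k=1}^{s}(n+k-j)/(p_0(n+k))\). Each factor is at most \(1+2/(p_0N)\) on the typical event \(j\ge(1-p_0)n-s\).

(F4) If a subprobability law \(\nu\) is determined by an observation \(O\), Markov's inequality gives \(\Pr\{\nu(S)>e^xp(S\mid O)\}\le e^{-x}\) for any discrete variable \(S\). In particular, revealing a variable with at most \(k\) values changes an information density by at most \(x+\log k\), except with probability \(2e^{-x}\).

For one pass and a sequence \(v\), define the predictors
\begin{align*}
p_i^c(\cdot\mid v)&=p(U_i=\cdot\mid U_{1:i-1}=v_{1:i-1},y,c),\\
q_i^c(\cdot\mid v)&=p(U_i=\cdot\mid U_{i-b:i-1}=v_{i-b:i-1},y,c).
\end{align*}
Let \(\tau_i^c(v)\) be their TV distance, set to zero if \(y\) is impossible under \(c\). The \(i\)th factor of the projection \(Q\) is \(q_i=\sum_{c'}\alpha_{i,c'}q_i^{c'}\), where \(\alpha_{i,c'}\) is the posterior probability of \(c'\) given the context and \((e,y)\). Put \(\widetilde q_i=\sum_{c'}\alpha_{i,c'}p_i^{c'}\).

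We write \(q_i(v)\) for \(q_i(v_i\mid v)\), and similarly for the other predictors. Set \(\psi_i(v)=\log[q_i(v)/p_U(v_i)]\), so that \(\log(Q/\mu)=\sum_i\psi_i\). By (F1),
\begin{equation}
|\psi_i|\le\lambda,\qquad
|\log(q_i/\widetilde q_i)|\le\Gamma\sum_{c'}\tau_i^{c'}.
\label{eq:bounded}
\end{equation}
At sites farther than \(2\omega\) from the true interval, all these predictors equal \(p_U\).

\subsection{Information rates and alignment}
Let \(Y,Y'\) be conditionally independent outputs of \(U_{1:n}\), and define
\[
\iota_n=\log\frac{W_{U_{1:n}}(Y)}{\overline W_n(Y)},\qquad
\jmath_n=\log\frac{p(Y,Y')}{\overline W_n(Y)\overline W_n(Y')}.
\]
Both are bounded in modulus by \(\lambda n\).

\begin{lemma}[Block test and rates]
\label{lem:rates}
(a) Along \(n=k^{10}\), there are sets \(\mathcal T_n\) with \(\Pr\{(Y,Y')\in\mathcal T_n\}\to1\) and, for large \(n\),
\[
\max_y\Pr\{(y,Y')\in\mathcal T_n\}\le e^{-\gamma n^{0.1}}.
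\]
(b) There are constants \(I\ge I'>0\) with \(\iota_n/n\to I\) and \(\jmath_n/n\to I'\) in \(L^1\). For each \(\epsilon>0\), \(\Pr\{\iota_n>(I+\epsilon)n\}\) decays exponentially in \(n\).
\end{lemma}

\begin{proof}
(a) Choose \(\vartheta\) so that \(f(y)=\mathbf1\{y=y_0\}-\vartheta\), extended additively to words, has \(\EE f(Z_i)=0\). Divide the sites into \(k\) groups of size \(n_1=n^{0.9}\). For a word \(y\), let
\[
\sigma_j(y)=\tanh\Big(n_1^{-1/2}\sum_t f(y_t)\Big),
\]
summing over the available \(t\) in \(((j-1)n_1\bar\ell,\,jn_1\bar\ell]\). Define \(\zeta_j,\zeta_j'\) in the same way from the true outputs of group \(j\) in \(Y,Y'\).

By Hoeffding's inequality, two statements hold except with probability \(e^{-\gamma n^{0.2}}\). Every pointer is within \(n^{0.6}\) of its mean. Every sum of \(f(Z_i)\) over at most \(\Gamma n^{0.6}\) consecutive sites has modulus at most \(n^{0.4}\). On this event, \(|\sigma_j(Y)-\zeta_j|\le\Gamma n^{-0.05}\) for all \(j\), and likewise for \(Y'\).

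The pairs \((\zeta_j,\zeta_j')\) are i.i.d. The two values of \(f\) emitted by one site have covariance \(\operatorname{Var}\EE[f(Z_i)\mid U_i]\), which is positive by (A2). The central limit theorem gives \(\EE\zeta_j'\to0\) and \(\EE\zeta_j\zeta_j'\to2\beta\) for some \(\beta>0\). Let \(\mathcal T_n\) be the set of pairs with \(\sum_j\sigma_j(y)\sigma_j(y')\ge\beta k\). Both claims follow from Hoeffding's inequality.

(b) Fix \(k\ge2\) and reveal the output lengths of successive \(k\)-site blocks. Each density becomes a sum of independent copies of its \(k\)-site version, plus a bounded remainder. By (F4) and Hoeffding's inequality,
\[
|\iota_n/n-\EE\iota_k/k|\le\Gamma(\log k)/k
\]
outside an event of probability exponentially small in \(n\). The same holds for \(\jmath_n\). This proves convergence and the tail bound.

Part (a) and data processing give \(\EE\jmath_k\ge\gamma k^{0.1}\) along a subsequence. This eventually exceeds \(\Gamma\log k\), so \(I'>0\). Data processing also gives \(I\ge I'\).
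\end{proof}

\begin{lemma}[Coalescence]
\label{lem:meet}
Let \((a,a+n]\subseteq c\), and let \(S\) be a set of sites containing this window. Draw \(J'\) from the path posterior given \((y,U_S,c)\), using fresh randomness. For \(\Lambda\ge1\), the \(\PP_c\)-probability that \(|J_a-J'_a|\le\Lambda\) and \(J_i\ne J'_i\) throughout \([a,a+n]\) is at most \(\Gamma\Lambda e^{-\gamma n}\).
\end{lemma}

\begin{proof}
Fix an integer \(R\) with \(d<R\bar\ell<d(R-1)\). Divide the window into \(k\) frames, ignoring a remainder. Each frame has a test block of \(n_0\) sites between two margins of \(Rn_0\) sites. Generate an auxiliary independent output of each test block.

A frame \emph{passes} for a path if the piece of \(y\) that the path assigns to its test block, paired with the auxiliary output, lies in \(\mathcal T_{n_0}\). It is \emph{slack} if both true margin outputs have length in \([dn_0,d(R-1)n_0]\). Put \(\delta_0=e^{-\gamma n_0^{0.1}}\). Choose the constant \(n_0\) so large that passing for \(J\) and being slack each have probability at least \(0.95\), and
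\begin{equation}
2(d(2R+1)n_0+1)^2\delta_0^{1/4}\le e^{-1}.
\label{eq:n0}
\end{equation}
By Bayes' rule, \(J'\) and \(J\) have the same joint law with \(y\), \(U_S\), and the auxiliary outputs. Thus, except with probability \(2e^{-\gamma k}\), at least \(0.9k\) frames pass for \(J'\) and at least \(0.9k\) are slack.

Condition on \(J\), and fix candidate pointer values at the ends of all test blocks. Call a frame \emph{early} if its candidate piece ends no later than the start of its true piece. Call it \emph{late} if the candidate piece starts no earlier than the end of the true piece.

An early piece is emitted by sites before the test block. Exposing the sites from left to right shows that any specified \(k/4\) or more early frames all pass with probability at most \(\delta_0^{k/4}\). Exposing them from right to left gives the same bound for late frames. There are at most \((2\Lambda+1)(d(2R+1)n_0+1)^{2k}\) candidates starting within \(\Lambda\) of \(J_a\), and at most \(2^k\) sets of frames. By \eqref{eq:n0}, except with probability \(6\Lambda e^{-k}\), every candidate has fewer than \(k/4\) passing frames of each kind.

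Outside these exceptions, \(|J_a-J'_a|\le\Lambda\) implies that at least \(0.3k\) frames are slack and neither early nor late for \(J'\). In such a frame, the two paths differ by less than \(dn_0\) at the start of the test block. The slack allows \(J\) to be rerouted through \(J'\) at that point without changing its values at the frame ends.

Call a frame \emph{open} if the four frame-end values admit two bridges, with steps in \(\{0,\ldots,d\}\), that meet. We have found \(0.3k\) open frames. Given \(U\), \(y\), and all frame-end values, the bridges of the two paths in the different frames are independent. By (A1), each admissible bridge has probability at least \(\rho^{(2R+1)n_0}\). Each open frame therefore yields a meeting with probability bounded below, which proves the lemma.
\end{proof}

We apply this to the predictors. If \(i\notin c\), or if the context of \(i\) reaches the first site of \(c\), then \(\tau_i^c=0\). Otherwise put \(a=i-b-1\). Let \(J^{\rm p},J^{\rm w}\) be independent posterior paths given the prefix \(v_{1:i-1}\) and the window \(v_{a+1:i-1}\), respectively. They are Markov chains with the same transitions from time \(a\) onward, so they can be coupled after they meet.

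Let \(\phi_{i,\Lambda}(v)\) be the probability that they are within \(\Lambda\) at time \(a\) and do not meet in \([a,i-1]\). Then
\begin{align}
\tau_i^c(v)&\le\phi_{i,\Lambda}(v)+\Pr\{|J^{\rm p}_a-J^{\rm w}_a|>\Lambda\},
\label{eq:couple}\\
\EE_c\,\phi_{i,\Lambda}(U)&\le\Gamma\Lambda e^{-\gamma_1b}
\label{eq:miss}
\end{align}
for a constant \(\gamma_1>0\). The second line is Lemma~\ref{lem:meet}, because for \(v=U\) the true path is itself a draw of \(J^{\rm p}\). For \(\Lambda=dL\), the last term of \eqref{eq:couple} vanishes.

\begin{lemma}[Noisy endpoints]
\label{lem:ends}
(a) Let \(c,c'\) be compatible with \(e\), and let \(1\le x\le|c|/2\) be an integer. Every \([0,1]\)-valued function \(F\) of \(U\), \(y\), and independent randomness satisfies
\[
\EE_cF\le e^{\Gamma x}\EE_{c'}F+\Gamma e^{-\gamma x}.
\]
(b) After decreasing \(\gamma_1\) if necessary, every set of sites \(S\) and every \(x\ge1\) satisfy
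\[
\PP_c\Big\{\sum_{i\in S}\log\frac{p_i^c(U)}{\widetilde q_i(U)}>\Gamma x\Big\}\le\Gamma e^{-\gamma_1x}.
\]
\end{lemma}

\begin{proof}
(a) We may assume \(x>2\omega\). Split \(c\) into a middle part and two end pieces of \(x\) sites. The interval \(c'\) has the same middle part, and its end pieces have \(x\pm2\omega\) sites. An end piece of \(c\) emits more than \(d(x-2\omega)\) symbols with probability at most \(\Gamma e^{-\gamma x}\). By (F1) and (F2), every \(u\) satisfies
\begin{equation}
\Delta_{\Gamma x}(W_{u_c},W_{u_{c'}})\le\Gamma e^{-\gamma x},
\label{eq:enddelta}
\end{equation}
which proves (a).

(b) The sum is always at most \(2\lambda(|c|+4\omega)\), so we may take \(x\le|c|/2\) to be an integer. By \eqref{eq:enddelta}, (F2), and (F4), except with probability \(\Gamma e^{-\gamma x}\), every compatible \(c'\) satisfies
\[
\frac{p(U\mid y,c)}{p(U\mid y,c')}
=\frac{W_{U_c}(y)}{W_{U_{c'}}(y)}\,\frac{p(y\mid c')}{p(y\mid c)}\le e^{\Gamma x}.
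\]
Let \(H_{i,c'}=1-\sum_u[p_i^c(u\mid U)p_i^{c'}(u\mid U)]^{1/2}\). Given \(y\), successive conditioning shows that each of
\[
\prod_i\frac{[p_i^{c'}(U)/p_i^c(U)]^{1/2}}{1-H_{i,c'}},\qquad
\prod_{i\in S}\frac{p_i^c(U)/\widetilde q_i(U)}{1+\chi^2(p_i^c\Vert\widetilde q_i)}
\]
has mean one, and so is at most \(e^x\) except with probability \(e^{-x}\). The first bound gives \(\sum_iH_{i,c'}\le\Gamma x\). All predictors are bounded below, so \(\chi^2(p_i^c\Vert\widetilde q_i)\le\Gamma\sum_{c'}H_{i,c'}\). The second bound now gives (b).
\end{proof}

\begin{lemma}[Short windows]
\label{lem:short}
For \(\theta\in(0,1)\), there is \(\beta>0\) such that, for large \(L\) and \(b\le(1-\theta)b^*\),
\[
\EE_c\Big|\log\frac{Q(U)}{\mu(U)}\Big|
+\EE_c\sum_v\mu(v)\Big|\log\frac{Q(v)}{\mu(v)}\Big|\le L^{1-\beta}.
\]
\end{lemma}

\begin{proof}
Let \(S\subset c\) be a window of \(n=\lfloor(1-\theta)b^*\rfloor+1\) sites, at distance at least \(L^{1-\theta/4}\) from the ends of \(c\). Take \(k=\lceil L^{1/2-\theta/4}\rceil\) adjacent translates \(S_1=S,S_2,\ldots,S_k\). By (F3), applied on both sides of the window, the laws of \((U_S,y)\) and \((U_{S_j},y)\) differ in TV by \(O(knL^{-1/2+\theta/8})\).

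Choose \(j\) uniformly. Given the separate outputs \(Y_1,\ldots,Y_k\) of the translates and the outputs of all other sites, \(U_{S_j}\) has law \(k^{-1}\sum_jp(\cdot\mid Y_j)\). This is an average of i.i.d.\ random laws with mean \(\mu\). Truncate the ratios \(p(u\mid Y_j)/\mu(u)\) at \(e^x\) and bound the variance of the truncated part. The mean TV distance of the average from \(\mu\) is then at most
\[
\Pr\{\iota_n>x\}+\sqrt{e^x/k}.
\]
For \(x=(1/2-3\theta/8)\log L\), Lemma~\ref{lem:rates} makes both terms polynomially small in \(L\).

Hence the mean TV distance between \(p(U_S=\cdot\mid y,c)\) and \(\mu\) is polynomially small. The same holds under \(\PP_c\) with any compatible \(c'\) in the conditioning, since the laws of \(y\) under \(c\) and \(c'\) differ by \(O(|c|^{-1/2})\). It therefore holds for the mixture \(p(U_S=\cdot\mid e,y)\).

If \(S\) ends at \(i\), it contains the context of \(i\). By (F1), the mean of \(|\psi_i|\) is then polynomially small, both at \(U\) and at an independent \(v\sim\mu\). Only \(O(L^{1-\theta/4})\) other sites can have \(\psi_i\ne0\). Summing over \(i\) proves the lemma.
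\end{proof}

\subsection{Compression}
Fix a state \(u_0\) and integers \(\ell\le N\). To \emph{compress} a cell of \(N+1\) sites, choose a uniformly random occurrence of \(u_0^{\ell+1}\) and delete its first symbol. If there is no occurrence, delete the first symbol of the cell. For a word \(A\sim\mu\) of length \((N+1)s\), compress its \(s\) cells independently. Call the result \(\tA\), and let \(\widetilde\mu\) be its law.

\begin{lemma}[Low-cost compression]
\label{lem:compress}
For each \(\epsilon>0\), there is \(\ell\) such that every sufficiently large fixed \(N\) satisfies, as \(s\to\infty\),
\begin{align}
\Pr\{\widetilde\mu(\tA)>e^{\epsilon s}\mu(\tA)\}&\to0,
\label{eq:comp1}\\
\EE\,\Delta_{\epsilon s}(W_A,W_{\tA})&\to0.
\label{eq:comp2}
\end{align}
\end{lemma}

\begin{proof}
First take one cell. Let \(n_\ell(v)\) count the occurrences of \(u_0^\ell\) in \(v\). Inserting \(u_0\) at such an occurrence increases \(n_{\ell+1}\) by one. Therefore
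\[
\frac{\widetilde\mu(v)}{\mu(v)}\le
\frac{p_U(u_0)\,n_\ell(v)}{n_{\ell+1}(v)+1}+\mathbf1\{n_{\ell+1}(v)=0\}.
\]
The right side is always at most \(N+1\). For fixed \(\ell\), the bounded-differences inequality makes it at most \(1+\epsilon/4\) outside a set of \(\mu\)-measure exponentially small in \(N\). So the one-cell divergence \(\KL(\widetilde\mu\Vert\mu)\) is at most \(\epsilon/2\) for large \(N\). The law of large numbers over cells gives \eqref{eq:comp1}.

Let \(Y_k\) be the output of cell \(A_k\), and put \(\xi_k=\log[W_{A_k}(Y_k)/W_{\tA_k}(Y_k)]\). If the cell contains \(u_0^{\ell+1}\), its two output laws are within \(\Gamma/\sqrt\ell\) in TV by (F3). Hence \(\xi_k^+\) tends to zero in probability as first \(N\) and then \(\ell\) grow.

Apply (F1) and (F2) to a stretch of \(x\) sites containing the deleted site. This gives
\[
\Pr\{\xi_k>\lambda x+1\}\le\Gamma e^{-\gamma x},\qquad 1\le x\le N+1.
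\]
A finite \(\xi_k\) is at most \(\lambda N\). Thus \(\xi_k^+\mathbf1\{\xi_k<\infty\}\) is uniformly integrable over \(\ell\) and \(N\), and we can make its mean at most \(\epsilon/2\).

It remains to treat infinite \(\xi_k\), which occurs exactly when \(|Y_k|>dN\). Pass excess symbols to the next cell, with backlog
\[
B_0=0,\qquad B_k=(B_{k-1}+|Y_k|-dN)^+ .
\]
For \(k\le s_0=s-\lceil\sqrt s\rceil\), move the \(k\)th cut of the concatenated output \(B_k\) symbols to the left. Divide the remainder greedily among the last cells, with at most \(dN\) symbols in each. Call cell \(k\) \emph{touched} if \(k>s_0\) or \(B_{k-1}+B_k>0\). An untouched cell keeps its piece and has finite \(\xi_k\).

The event \(B_k>0\) requires a positive partial sum of the variables \(|Y_j|-dN\) ending at \(k\). For large \(N\), Hoeffding's inequality bounds its probability by \(\Gamma e^{-\gamma N}\), even for a two-sided infinite sequence of cells, and shows that \(B_k\) is tight. By the ergodic theorem, the following event \(G\) has probability tending to one: the remainder fits, at most \(s/N^2\) cells are touched, and the untouched \(\xi_k\) sum to at most \(3\epsilon s/4\).

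Fix \(A,\tA,y\). By (F1), the probability under \(A\) of a cutting of \(y\) in \(G\) is at most \(e^{3\epsilon s/4+\lambda s/N}\) times the probability under \(\tA\) of its recutting. The recutting, the touched set, and the original lengths of the touched pieces determine the original cutting. The map is thus at most \(e^{\Gamma s(\log N)/N^2}\)-to-one. For large \(N\),
\[
\Pr\{G,\ \text{output}=y\mid A,\tA\}\le e^{\epsilon s}W_{\tA}(y).
\]
The left side of \eqref{eq:comp2} is therefore at most \(\Pr(G^c)\).
\end{proof}

For the next two lemmas, fix an integer \(M\ge1\), a number \(0<\epsilon\le\min\{I/4,\gamma_1/(12M)\}\), and an integer \(N\ge2/(p_0\epsilon)\) large enough for Lemma~\ref{lem:compress}. Set
\begin{equation}
s=Mb,\qquad m=Ns,\qquad\text{with } b\ge\Big(1-\frac1{4N}\Big)b^*.
\label{eq:setting}
\end{equation}
For \(0\le t\le L-3m\), let \(A=U_{t+1:t+m+s}\) and \(V=(U_{1:t},\tA)\). The prefix \(V\) has length \(t+m\) but represents \(t+m+s\) true sites.

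\begin{lemma}[Locating a window]
\label{lem:locate}
Suppose \(b=O(\log L)\), and let \((a,a+b]\subset c\) lie at distance at least \(L/(2\log L)\) from the ends of \(c\). Let \(J^{\rm w}\) be a posterior path given \(y\), \(c\), and window content \(v_{a+1:a+b}\). Assume either

(a) \(v=U\) and \(b\ge(1+\theta)b^*\) for a fixed \(\theta>0\), or

(b) \(v=V\), \eqref{eq:setting} holds, and \((a,a+b]\subseteq(t,t+m]\).

Then \(|J^{\rm w}_a-J_a|\le2\log^2L\) w.h.p.\ under \(\PP_c\).
\end{lemma}

\begin{proof}
Consider (b). By (F1), we may drop the conditioning on incomplete cells, at the cost of a constant factor. The remaining window \((a_0,a_0+n]\) holds \(s'=b/N-O(1)\) compressed cells, with \(n=Ns'\). Denote its content by \(\tA'\), and its source of \((N+1)s'\) true sites by \(A'\).

Let \(\pi(j,j')\) be the posterior law of \((J_{a_0},J_{a_0+n})\) given only \((y,c)\). Conditioning on the window gives the pair \((j,j')\) the weight
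\begin{equation}
\pi(j,j')\,\frac{W_{\tA'}(y_{j+1:j'})}{\overline W_n(y_{j+1:j'})}.
\label{eq:weight}
\end{equation}
The total weight is \(T=p(y\mid U_{a_0+1:a_0+n}=\tA',c)/p(y\mid c)\).

\emph{Total weight.} Let \(T'\) be the corresponding ratio for \(A'\) at its true position. The two placements change the numbers of random sites on either side by \(O(\log L)\). By (F2), (F3), and \eqref{eq:comp2}, \(T\ge e^{-\epsilon s'-1}T'\) w.h.p.

In the expansion \eqref{eq:weight} for \(T'\), keep only the true pointer pair. That pair lies w.h.p.\ in a deterministic set of size \(L^{1/2+o(1)}\). By (F4), its probability given \((y,c)\) is w.h.p.\ at least \(L^{-1/2-o(1)}\). Lemma~\ref{lem:rates} now gives, w.h.p.,
\begin{equation}
\log T\ge(N+1)s'I-\epsilon s'-(\tfrac12+o(1))\log L.
\label{eq:total}
\end{equation}

\emph{Distant pairs.} Pairs with \(|j-\EE_cJ_{a_0}|>\sqrt L\log L\) have mean total \(\pi\)-mass at most \(2e^{-\gamma\log^2L}\). The ratio in \eqref{eq:weight} is at most \(e^{\lambda b}=L^{O(1)}\), so their weight is negligible. There remain \(L^{1/2+o(1)}\) pairs.

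Given the list of nonempty emitted words, their sites form a uniformly random subset of \(c\) of the given size. Then \(J_{a_0}\) is an injective function of a hypergeometric variable, whose variance is w.h.p.\ \(L^{1-o(1)}\). The largest atom of that variable is \(L^{-1/2+o(1)}\). Averaging over the list gives \(\max\pi\le L^{-1/2+o(1)}\) w.h.p.

Call a pair distant if \(|j-J_{a_0}|>\log^2L\). Its piece \(y_{j+1:j'}\) is emitted by sites outside \(A'\). Given \(J\), that piece is therefore independent of \(\tA'\). Restricted to the likely event \(\widetilde\mu(\tA')\le e^{\epsilon s'}\mu(\tA')\), the ratio in \eqref{eq:weight} has mean at most \(e^{\epsilon s'}\). Markov's inequality bounds the total distant weight by \(e^{\epsilon s'}L^{o(1)}\) w.h.p.

Divide by \(T\) and use \(\epsilon\le I/4\). The logarithm of the posterior probability of a distant pair is w.h.p.\ at most
\[
-\Big(1+\frac1{2N}\Big)Ib+(\tfrac12+o(1))\log L .
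\]
This tends to \(-\infty\), since \((1+\frac1{2N})(1-\frac1{4N})>1\). As \(a_0-a=O(1)\), case (b) follows.

For (a), use the same argument with \(A'=\tA'=U_{a+1:a+b}\) and no compression terms. The final bound becomes \(-Ib+(\frac12+o(1))\log L\), which also tends to \(-\infty\).
\end{proof}

Call \(t\) \emph{interior} for \(c\) if \((t,t+3m]\) lies in \(c\), at distance at least \(L/\log L\) from its ends. Put \(g_t=\log p(y\mid U_{1:t},c)\).

\begin{lemma}[Score of a compressed segment]
\label{lem:segment}
Under \eqref{eq:setting}, if \(t\) is interior for \(c\), then w.h.p.\ under \(\PP_c\),
\[
\sum_{i=t+b+1}^{t+m}\psi_i(V)\ge g_{t+m+s}-g_t-\Gamma(b+\epsilon s).
\]
The constant \(\Gamma\) does not depend on \(M,\epsilon,N\).
\end{lemma}

\begin{proof}
Given \(U_{1:t+m+s}\), the output \(y\) is a concatenation of independent pieces, two of which have laws \(W_A\) and \(\overline W_m\). The law \(p(y\mid U_{1:t+m}=V,c)\) replaces these by \(W_{\tA}\) and \(\overline W_{m+s}\), and keeps the others. By \eqref{eq:stretch} and \eqref{eq:comp2}, the mean \(\Delta_{2\epsilon s}\) between the two laws tends to zero. Hence, w.h.p.,
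\begin{equation}
\log p(y\mid U_{1:t+m}=V,c)\ge g_{t+m+s}-2\epsilon s-1.
\label{eq:like}
\end{equation}
Using \eqref{eq:comp1} as well, every \([0,1]\)-valued \(F\) satisfies
\begin{equation}
\EE_cF(V,y)\le e^{3\epsilon s}\,\EE_cF(U_{1:t+m},y)+o(1).
\label{eq:transfer}
\end{equation}
Note that \(3\epsilon s\le\gamma_1b/4\).

The sum of \(\log[p_i^c(V)/p_U(V_i)]\) over \(t<i\le t+m\) telescopes to the left side of \eqref{eq:like} minus \(g_t\). Dropping its first \(b\) terms costs at most \(\lambda b\). By Lemma~\ref{lem:ends}(b) with \(x=b\) and \eqref{eq:transfer}, replacing \(p_i^c\) by \(\widetilde q_i\) costs at most \(\Gamma b\) w.h.p.

It remains to replace \(\widetilde q_i\) by \(q_i\). Since \(m/b\) is constant, \eqref{eq:bounded} shows that it suffices to prove \(\EE_c\tau_i^{c'}(V)\to0\), uniformly for \(t+b<i\le t+m\) and compatible \(c'\). By Lemma~\ref{lem:ends}(a), with \(x\) fixed and then large, it suffices to prove this under \(\PP_{c'}\). We therefore take \(c'=c\). The change of \(2\omega\) in the distance to the ends is immaterial.

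If \(b\ge(2/\gamma_1)\log L\), take \(\Lambda=dL\) in \eqref{eq:couple}. Then \eqref{eq:miss} and \eqref{eq:transfer} give the claim.

Otherwise \(m=O(\log L)\), and we take \(\Lambda=\log^3L\). The same two bounds give \(\EE_c\phi_{i,\Lambda}(V)\to0\). Lemma~\ref{lem:locate}(b) puts \(J_a^{\rm w}\) within \(2\log^2L\) of \(J_a\) w.h.p., where \(a=i-b-1\).

For \(J^{\rm p}\), first condition only on \(U_{1:t}\). By Lemma~\ref{lem:meet}, this posterior path meets \(J\) during the last \(\lceil\log^2L\rceil\) sites before \(t\), except with probability \(\Gamma Le^{-\gamma\log^2L}\). Further conditioning on \(V_{t+1:i-1}\) multiplies this probability by at most \(\rho^{-2m}=L^{O(1)}\). Thus \(|J^{\rm p}_a-J_a|=O(\log^2L)\) w.h.p. The last term in \eqref{eq:couple} therefore vanishes in mean as well.
\end{proof}

\section{Proofs}
\paragraph{Proof of Theorem~\ref{thm:single}}
We have
\[
\mathcal E_b=I(U;D_1)-\EE\log[Q_{1,b}(U)/\mu(U)].
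\]
Revealing \(C_1\) changes the first term by \(O(1)\), so it equals \(I\,\EE|C_1|+o(L)\) by Lemma~\ref{lem:rates}. Lemma~\ref{lem:short} proves (i).

For the other parts, conditioning reduces entropy, so \(\EE\log P_1(U)\le\EE\sum_i\log p_i^{C_1}(U)\). Lemma~\ref{lem:ends}(b) and \eqref{eq:bounded} give
\begin{equation}
\mathcal E_b\le\Gamma\,\mathbf1\{\omega>0\}+\Gamma\sum_i\EE\sum_{c'}\tau_i^{c'}(U),
\label{eq:residual}
\end{equation}
where we used \(\widetilde q_i=p_i^c\) when \(\omega=0\).

For (iii), \eqref{eq:couple} and \eqref{eq:miss} give \(\EE_{c'}\tau_i^{c'}(U)\le\Gamma Le^{-\gamma_1b}\). If \(|c|+4\omega\le b\), every \(\tau_i^{c'}\) vanishes. Otherwise, apply Lemma~\ref{lem:ends}(a) with \(x\) a small constant multiple of \(b\). The sum in \eqref{eq:residual} is then at most \(\Gamma L^2e^{-\gamma b}\), which proves (iii).

For (ii), we may now assume \(b=O(\log L)\). Consider sites of \(c\) at distance at least \(L/\log L\) from its ends. Lemma~\ref{lem:locate}(a), together with \eqref{eq:couple} and \eqref{eq:miss} at \(\Lambda=\log^3L\), gives \(\EE_{c'}\tau_i^{c'}(U)\to0\) at these sites. Lemma~\ref{lem:ends}(a) transfers this to \(\PP_c\). The other sites contribute \(O(L/\log L)\) to \eqref{eq:residual}.

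\paragraph{Proof of Theorem~\ref{thm:fusion}(i)}
Until the last step, condition on all endpoint pairs and on intervals \(\bc\) satisfying \(\cO_h\). Write \(\by=(y_1,\ldots,y_K)\), and define
\[
G_t=\sum_r\log\frac{p(y_r\mid U_{1:t},c_r)}{p(y_r\mid c_r)}
-\log\frac{p(\by\mid U_{1:t},\bc)}{p(\by\mid\bc)}.
\]
Then \(G_0=0\) and \(|G_{t+1}-G_t|\le2\lambda K\). Since the passes are independent given \(U\),
\[
G_L=\log\frac{p(\by\mid\bc)}{\prod_rp(y_r\mid c_r)}.
\]

\emph{Step 1: the passes share information.} Group the passes in consecutive pairs. By (F4), \(G_L\) is w.h.p.\ at least the sum of the pair information densities minus \(\log L\). Consider a pair that overlaps in \(n\) sites. Revealing its four pointers at the ends of the overlap turns its density into a copy of \(\jmath_n\). By (F4) and Lemma~\ref{lem:rates}, the density differs from \(I'n\) by \(o(L)\) in mean. Markov's inequality for the sum gives, w.h.p.\ and uniformly in \(K\),
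\begin{equation}
G_L\ge hI'KL/2.
\label{eq:shared}
\end{equation}

\emph{Step 2: cutting into segments.} Adopt the setting \eqref{eq:setting}, with parameters to be chosen below, and write \(\psi_{r,i}\) for the scores of pass \(r\). For a word \(v\) placed on \((t,t+m]\), let
\[
\Psi_t(v)=\sum_r\sum_{i=t+b+1}^{t+m}\psi_{r,i}(v),\quad
\Xi(t)=\sum_{v\in\cU^m}\mu(v)e^{\Psi_t(v)} .
\]
All contexts in \(\Psi_t\) lie inside the segment.

Use the segments with \(0\le t\le L-3m\) in one residue class modulo \(m\), and bound every other score below by \(-\lambda\). The sum defining \(\Xi_b\) then factorizes over the segments. Averaging the logarithms of these bounds over the residue classes gives
\begin{equation}
\log\Xi_b\ge\frac1m\sum_{t=0}^{L-3m}\log\Xi(t)-\lambda K\Big(\frac{bL}{m}+4m\Big).
\label{eq:cut}
\end{equation}

\emph{Step 3: one segment is credited with \(m+s\) sites.} The law \(\nu=\mu e^{\Psi_t}/\Xi(t)\) on \(\cU^m\) is determined by the data. Summing first over \(A\) gives
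\[
\EE\left[\frac{\nu(\tA)}{\widetilde\mu(\tA)}\,
\frac{p(\by\mid U_{1:t},\bc)}{p(\by\mid U_{1:t+m+s},\bc)}\right]\le1 .
\]
By Markov's inequality and \eqref{eq:comp1}, w.h.p.,
\begin{align}
\log\Xi(t)&=\Psi_t(\tA)-\log[\nu(\tA)/\mu(\tA)]\nonumber\\
&\ge\Psi_t(\tA)-\log\frac{p(\by\mid U_{1:t+m+s},\bc)}{p(\by\mid U_{1:t},\bc)}-2\epsilon s .
\label{eq:entropy}
\end{align}

Apply Lemma~\ref{lem:segment} to each pass for which \(t\) is interior. A pass at distance more than \(2\omega\) from \((t,t+3m]\) has zero scores there and \(g_{t+m+s}=g_t\). Each pass falls into neither case for only \(O(m+L/\log L)\) values of \(t\). At those values, or when the lemma's inequality fails, that pass loses at most \(\Gamma m\). A failure of \eqref{eq:entropy} loses at most \(\Gamma Km\). Consequently,
\begin{equation}
\log\Xi(t)\ge G_{t+m+s}-G_t-\Gamma K(b+\epsilon s)-\varepsilon_t,
\label{eq:local}
\end{equation}
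where \(m^{-1}\sum_t\varepsilon_t\) is at most \(\Gamma Km\) plus a nonnegative variable of mean \(o(KL)\). No union bound over passes or segments is used.

\emph{Step 4: summation.} The increments in \eqref{eq:local} have length \(m+s\), whereas the segments have length \(m\). Telescoping and the bound on \(|G_{t+1}-G_t|\) give
\[
\frac1m\sum_{t=0}^{L-3m}(G_{t+m+s}-G_t)\ge\Big(1+\frac1N\Big)G_L-\Gamma Km .
\]
Combine this with \eqref{eq:shared}, \eqref{eq:cut}, and \eqref{eq:local}. For a constant \(\Gamma_2\) independent of \(M,\epsilon,N\), w.h.p.,
\begin{align*}
\log\Xi_b\ge G_L&+\frac{KL}{N}\Big[\frac{hI'}2-\Gamma_2\Big(\frac1M+\epsilon\Big)\Big]\\
&-\Gamma_2Km-o(KL).
\end{align*}
Choose \(M\), and then an admissible \(\epsilon\), so that \(\Gamma_2(1/M+\epsilon)\le hI'/8\). Next choose an admissible \(N\) and set \(\theta=1/(4N)\). Finally, take \(\delta\) so small that \(b\le\delta L\) implies \(3m\le L\) and \(\Gamma_2m\le hI'L/(16N)\). With \(\beta=hI'/(4N)\), we obtain, w.h.p.,
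\begin{equation}
\log\Xi_b\ge G_L+\beta KL .
\label{eq:inflate}
\end{equation}

\emph{Step 5: sequences near the truth.} There is \(\eta=\eta(\delta)>0\), tending to zero with \(\delta\), such that for large \(L\) we have \(|\cB_\delta(u)|\le e^{\eta L}\) and \(|\log[\mu(v)/\mu(u)]|\le\eta L\) for \(v\in\cB_\delta(u)\). Edit distance is symmetric and \(Q_{r,b}\) is a probability law, so
\[
\EE\,\frac{Q_{r,b}(\cB_\delta(U))}{p(U\mid y_r,c_r)}
=\EE\sum_uQ_{r,b}(\cB_\delta(u))\le e^{\eta L}.
\]
The positive part of the logarithm of this ratio minus \(\eta L\) thus has mean at most one. The sum of these logarithms over \(r\) is w.h.p.\ at most \(2\eta KL\). It follows that
\begin{align*}
\Xi_b\,Q_{F,b}(\cB_\delta(U))
&\le e^{\eta KL}\mu(U)^{1-K}\prod_rQ_{r,b}(\cB_\delta(U))\\
&\le e^{3\eta KL}\mu(U)^{1-K}\prod_rp(U\mid y_r,c_r)\\
&=e^{3\eta KL}e^{G_L}p(U\mid\by,\bc).
\end{align*}

Now remove the conditioning. Apply (F4) to the subprobability law \((2\omega+1)^{-2K}\sum_{\bc'}p(\cdot\mid\by,\bc')\), where the sum is over compatible intervals under which \(\by\) is possible. This gives \(p(U\mid\by,\bc)\le L(2\omega+1)^{2K}P_F(U)\) w.h.p. Decrease \(\delta\) until \(3\eta+\delta<\beta/2\). Then \eqref{eq:inflate} yields \eqref{eq:main}.

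\paragraph{Proof of Theorem~\ref{thm:fusion}(ii)}
Keep \(\theta=1/(4N)\). Jensen's inequality gives
\[
\log\Xi_b\ge\sum_r\sum_v\mu(v)\log[Q_{r,b}(v)/\mu(v)].
\]
Take \(\delta\) smaller than the exponent in Lemma~\ref{lem:short}. For \(K\le L^\delta\), that lemma gives \(Q_{F,b}(U)\le e^{o(L)}\mu(U)\) w.h.p.

Apply (F4) to the subprobability law \((KL^2)^{-1}\sum_{r,c}p(\cdot\mid y_r,c)\), omitting impossible intervals. W.h.p., every \(r\) satisfies \(P_F(U)\ge p(U\mid y_r,C_r)/(KL^3)\). On \(\cO_h\), the longest pass covers at least \(2hL\) sites. By Lemma~\ref{lem:rates}, \(P_F(U)\ge e^{hIL}\mu(U)\) w.h.p. Taking \(\delta<hI/2\) proves \eqref{eq:short}.

\paragraph{Proof of Corollary~\ref{cor:boundary}}
Let \(S=\{v:Q_{F,b}(v)\le e^{-\delta L}P_F(v)\}\). Then \(Q_{F,b}(S)\le e^{-\delta L}\). Theorem~\ref{thm:fusion} gives
\[
\EE P_F(S)=\Pr\{U\in S\}\ge\Pr(\cO_h)-o(1),
\]
uniformly for \(b\le\delta L\). This proves both TV bounds, and order \(L-1\) is exact.

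For \(K=1\), the proof of Theorem~\ref{thm:fusion}(ii) still applies, because it needs only one long pass. Orders up to \(b^*/2\) therefore fail. Theorem~\ref{thm:single}(iii) and Pinsker's inequality give the logarithmic upper bound.

\paragraph{Proof of Corollary~\ref{cor:floor}}
The event \(|y_r|=dL\) has positive probability and forces full coverage with \(d\) symbols per site. On this event, \(P_r\) is a product law, so \(Q_{r,b}=P_r\). By the row condition, for any \(v\ne v'\), some such output has \(W_v(y_r)\ne W_{v'}(y_r)\). The pass laws are therefore distinct, and the exact error tends to \(\mathcal R_\infty\).

Fix \(L\) and \(b\). Given \(U\), the log odds of \(v\) against \(v'\) under \(Q_{F,b}\) form a random walk in \(K\) with bounded i.i.d.\ increments. By the preceding paragraph, these increments are not identically zero. The modulus of the walk therefore diverges in probability. Hence \(Q_{F,b}\) puts mass tending to one on its mode \(\widehat U\). With probability tending to one, the sitewise decisions are \(a(\widehat U_i)\).

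Apply Theorem~\ref{thm:fusion}(i) with \(h=\bar h^2/6\), and call its constant \(\delta'\). For large \(L\) and then large \(K\), the mode lies outside \(\cB_{\delta'}(U)\) with probability at least \(1/2\). It then differs from \(U\) in more than \(\delta'L\) positions.

Because \(X_i\) is independent of the data given \(U_i\), each such position adds conditional risk at least
\[
\min_{u\ne v}\,[\kappa(a(u)\mid u)-\kappa(a(v)\mid u)]>0.
\]
No position has conditional risk below that of \(a(U_i)\). This proves the claim.

\paragraph{Proof of Proposition~\ref{prop:repair}}
For each \(u\), the function \(\widehat p(D_1\mid u)=p(D_1)Q_{1,b}(u)/\overline Q_b(u)\) is a probability law on pass data. The law \(\widehat Q_{F,b}\) is the exact posterior for \(K\) conditionally independent uses of this channel with prior \(\mu\). The KL chain rule bounds the mean posterior divergence by the divergence between the joint laws, which is
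\[
K\,\EE\log\frac{p(D_1\mid U)}{\widehat p(D_1\mid U)}
=K\big[\mathcal E_b-\KL(\mu\Vert\overline Q_b)\big]\le K\mathcal E_b .
\]

\end{document}
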